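# Transport and generalization of survival treatment effects under informative censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that carry a survival effect from a randomized trial to a target population adjust for two sets of covariates: the effect modifiers, and the common causes of dropout and survival. We show that the second set need not be measured. Suppose that, given the effect modifiers, the censoring time does not modify the survival difference and has the same distribution in both arms. Then a product limit of between-arm differences identifies the transported and generalized effects, under a condition on the zeros of the effect curve that we also show to be necessary. No copula, proxy or frailty model is used. One further prognostic covariate allows treatment to affect censoring and the scale of effect homogeneity to be unknown. In discrete time we construct a doubly robust, efficient estimator. For arbitrary time scales and finitely many strata we determine, up to constants and at each interior distribution, the shortest expected length of a uniformly valid confidence interval. A single procedure attains it. In continuous time the optimal rate is $n^{-2/5}$ when the survival curves separate linearly and $n^{-1/3}$ when they cross transversally.

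## 1. Introduction

A randomized trial with a survival endpoint involves two selections that randomization does not control: who enrolls, and who stays under observation. Both may depend on aspects of health that nobody records.

For the first selection, adjustment for effect modifiers is enough. Prognostic factors that leave the additive effect unchanged may differ freely between trial and target. Rudolph et al. (2025) use this to stabilize transported estimates, and Martin, Díaz and Santacatterina (2026) develop the idea for survival differences.

The second selection has been handled differently. Martin et al., like Lee et al. (2022), assume that censoring is independent of survival given a full covariate vector $W$. They fit both hazards on $W$ even when the effect depends only on a small subvector $V$. Their guarantees therefore do not cover unmeasured common causes of dropout and survival.

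Without independent censoring, survival is not identified (Tsiatis, 1975). Existing remedies include a known copula (Zheng and Klein, 1995), a parametric copula with parametric margins (Czado and Van Keilegom, 2023), multiplicative covariate effects (Heckman and Honoré, 1989), proxies (Ying, 2024) and bounds (Wang et al., 2025). Recently, Tedesco (2026) identified an unknown Archimedean copula from a covariate that affects only censoring. Shih, Lo and Wilke (2026) allow a nonparametric copula and identify ratios of covariate effects.

The closest precedent for our approach concerns additive hazards. There a homogeneous effect can be estimated although censoring depends on omitted variables (Vansteelandt et al., 2014; Martinussen et al., 2017), because the censoring probability cancels from the survival ratio. This gives a relative effect only. The censoring probability does not cancel from a survival difference and has to be recovered.

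We show that the additive structure used by Martin et al. recovers it, once that structure extends to the unmeasured causes of dropout. We make three contributions. First, we characterize when the transported survival difference is identified from the effect modifiers alone (Theorem 1), and extend identification to treatment-dependent censoring (Theorem 2). Second, we give an efficient discrete-time estimator whose nuisance functions depend only on $V$ (Theorems 3–5). Third, we find the optimal accuracy on any time scale, including weakly identified and unidentified cases (Theorem 6).

Our formula for the censoring hazard is a Wald ratio, with treatment as an instrument for remaining at risk. The key assumption is analogous to the no-interaction condition of Wang and Tchetgen Tchetgen (2018). Our optimality criterion follows the modulus-of-continuity approach of Donoho and Liu (1991), in the local form of Cai, Low and Xia (2013).

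## 2. Notation, causal assumptions and estimands

Let $\Gamma=1$ indicate the trial and $\Gamma=0$ the target. Let $V$ be measured baseline covariates and $A\in\{0,1\}$ the treatment. Fix a horizon $\tau$. The potential event and censoring times are $T_a\in(0,\infty]$ and $C_a\in(0,\tau]$, where $C_a=\tau$ means complete follow-up. *Discrete time* means $T_a\in\{1,\dots,\tau,\infty\}$ and $C_a\in\{1,\dots,\tau\}$.

With $\check T=\min(T,C)$ and $\Delta=1(T\le C)$, we observe $n$ independent copies of
$$O=(V,\Gamma,\Gamma A,\Gamma\Delta,\Gamma\check T).$$
Put $B=1-\Gamma$ for transport and $B=1$ for generalization. The estimand is
$$\theta=P(T_1>\tau\mid B=1)-P(T_0>\tau\mid B=1).$$

Let $\pi_\Gamma(v)=P(\Gamma=1\mid V=v)$. The following quantities refer to the trial population:
$$\pi_A(v)=P(A=1\mid v),\qquad F_a(t\mid c,v)=P(T_a\le t\mid C_a=c,v),$$
$$f(t,v)=P(T_1>t\mid v)-P(T_0>t\mid v).$$
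We also write
$$\varepsilon=\frac{A}{\pi_A(V)}-\frac{1-A}{1-\pi_A(V)},\qquad J_t=1(T>t,\ C\ge t),\qquad R=1(\Delta=0,\ \check T<\tau).$$
All three are observed in the trial. Here $J_t$ indicates being at risk of censoring and $R$ indicates dropout.

### 2.1 Transport and generalization

**Assumption 1 (Randomization and consistency).** In the trial, $(T,C)=(T_A,C_A)$, $A\perp(T_a,C_a)\mid V$, and $\pi_A$ is known.

**Assumption 2 (Positivity).** For some $\kappa>0$, each of $\pi_A$, $1-\pi_A$, $\pi_\Gamma$, $EB$, $P(C_a=\tau\mid V,\Gamma=1)$ and $1-F_a(\tau\mid C_a,V)$ is almost surely at least $\kappa$.

**Assumption 3 (Transportability of the effect).** $P(T_1>\tau\mid V,\Gamma=0)-P(T_0>\tau\mid V,\Gamma=0)=f(\tau,V)$.

**Assumption 4 (Common censoring distribution).** In the trial, $C_0$ and $C_1$ have the same distribution $H(\cdot\mid v)$ given $V=v$.

**Assumption 5 (The censoring time is not an effect modifier).** For almost every $(c,v)$ and all $t\le\tau$,
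$$F_0(t\mid c,v)-F_1(t\mid c,v)=f(t,v).$$

Assumption 5 replaces independent censoring. It lets prognosis vary arbitrarily with the censoring time, as long as both $F_a$ remain distribution functions. Assumption 4 concerns latent times, so observed dropout rates may differ between arms.

**Remark 1.** Let $U$ be any variable, measured or not. Suppose that $T_a\perp C_a\mid U,V$, that the law of $C_a$ given $(U,V)$ is free of $a$, and that the survival difference given $(U,V)$ is $f(t,V)$ in both populations. Then $(U,V,C_a)$ has the same law for both $a$, and averaging over $U$ gives Assumptions 3–5. Thus the absence of unmeasured effect modifiers, which is the usual justification for transport, also justifies Assumption 5. With $U=W$ this is the structured model of Martin et al. with censoring unaffected by treatment, but $W$ no longer has to be observed.

Let $G(t\mid v)=H([t,\tau]\mid v)$, and on $(0,\tau)$ let $\Lambda(dt\mid v)=H(dt\mid v)/G(t\mid v)$. Define the observable between-arm differences
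$$Y(t\mid v)=E[\varepsilon J_t\mid v,\Gamma=1],\qquad M(dt\mid v)=E[\varepsilon R\,1(\check T\in dt)\mid v,\Gamma=1].$$
Our converse and optimality results use the following class.

**Definition 1.** Let $b:[0,\tau]\to[0,1-\kappa]$ be nondecreasing and right-continuous. The class $\mathcal M_b$ contains the laws satisfying Assumptions 1–5 for which:

- $V$ ranges over a fixed finite set, with $P(\Gamma=1,V=v)\ge\kappa$ and $P(B=1,V=v)\ge\kappa$;
- $F_a(t\mid c,v)\le b(t)$.

When $b(0)=0$ and $b(\tau)\ge\kappa$, a law in $\mathcal M_b$ is *interior* if each $F_a(\cdot\mid c,v)$ has a density with respect to $db$ on $(0,\tau]$ with values in $[\kappa,1-\kappa]$.

The choice $b\equiv1-\kappa$ restricts $F_a$ no further than positivity does. The choice $b(t)=Lt$ bounds early risk.

**Theorem 1 (Estimand identification).** *Under Assumptions 1–5:*

*(i) For almost every $v$,*
$$Y(t\mid v)=f(t,v)\,G(t\mid v),\qquad M(dt\mid v)=f(t,v)\,H(dt\mid v)\ \text{ on }(0,\tau).\tag{1}$$
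*In particular, the sign of $f(\tau,v)$ is identified.*

*(ii) Suppose that, for almost every $v$,*
$$f(\tau,v)=0\quad\text{or}\quad H(\{t<\tau:f(t,v)=0\}\mid v)=0.\tag{2}$$
*Then, with $\prod$ denoting the product integral,*
$$\theta=E\left[\,Y(\tau\mid V)\Big/\prod_{t<\tau,\ Y(t\mid V)\ne0}\Big\{1-\frac{M(dt\mid V)}{Y(t\mid V)}\Big\}\ \middle|\ B=1\right].\tag{3}$$
*Every law satisfying Assumptions 1–5 with the same distribution of $O$ has the same $\theta$.*

*(iii) If $P$ is interior in $\mathcal M_b$, $b>0$ on $(0,\tau]$, and (2) fails, then another law in $\mathcal M_b$ has the same distribution of $O$ and a different $\theta$.*

The denominator in (3) is a Kaplan–Meier curve for censoring in which every count is replaced by a treated-minus-control difference. The unknown prognosis of those who drop out cancels in these differences. The arm-specific survival curves generally remain unidentified.

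### 2.2 Leveraging a prognostic covariate

Treatment may itself cause dropout, and the effect may be homogeneous on a different scale. A further measured covariate $W$ handles both possibilities.

Work in discrete time within one trial stratum of $V$. Let $U$ be latent, with $A\perp(U,T_a,C_a)\mid W$ and $T_a\perp C_a\mid U,W$. Assume consistency and that both arms are possible given $W$. In place of Assumptions 4 and 5, suppose that
$$\begin{aligned}P(T_1>t\mid U,W)&=\nu(t)\,P(T_0>t\mid U,W)+\delta(t),\\ P(C_1\ge t\mid U,W)&=\gamma(t)\,P(C_0\ge t\mid U,W),\end{aligned}\tag{4}$$
for unknown functions $\nu>0$, $\gamma>0$ and $\delta$. The first line includes homogeneous survival differences ($\nu=1$) and homogeneous risk ratios ($\nu+\delta=1$). It is the invariance proposed for binary outcomes by Huitfeldt et al. (2018) and Cinelli and Pearl (2021).

Put $i_a(t)=P(\check T\ge t\mid A=a,W)$ and $j_a(t)=E[J_t\mid A=a,W]$.

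**Theorem 2 (Identification with treatment-dependent censoring).** *Suppose $j_0(1)$ is not almost surely constant and, for $2\le t\le\tau$, the random variables $j_0(t),i_1(t),i_0(t)$ are linearly independent. Then $\delta$ is identified. If $\delta(\tau)\ne0$, so are $\nu$ and $\gamma$.*

When $\delta(t-1)\ne0$, the rank condition at $t$ says that the points
$$\big(P(T_0>t-1\mid C_0\ge t,W),\ P(T_0>t\mid C_0\ge t,W)\big)$$
do not lie on a line. Three values of $W$ can therefore suffice. Within (4), additivity and the absence of a treatment effect on censoring become testable.

If the first line of (4) also holds in the target, then
$$\theta=E[\delta(\tau,V)+\{\nu(\tau,V)-1\}1(T_0>\tau)\mid B=1].$$
This requires no target outcomes under additivity, and only untreated survival otherwise.

## 3. Proposed Estimators

We return to Assumptions 1–5. Sections 3.1–3.3 treat discrete time with arbitrary $V$, and assume $|f(t,V)|\ge\kappa$ for $1\le t<\tau$. Section 3.4 removes the restrictions on time and on $f$.

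### 3.1 Efficient influence function

Suppressing $V$, define
$$g(t)=\Lambda(\{t\}),\quad f_\tau=f(\tau),\quad \beta(t)=\frac{f(\tau)}{f(t)},\quad w=\frac{E[B\mid V]}{\pi_\Gamma},\quad R_t=R\,1(\check T=t).$$
Then $G(t)=\prod_{u<t}\{1-g(u)\}$. Put
$$D=\frac{J_\tau}{G(\tau)}+\sum_{t=1}^{\tau-1}\beta(t)\,\frac{R_t-g(t)J_t}{G(t+1)},\qquad \bar D=E[D\mid A=0,V,\Gamma=1].$$
For the nuisance parameter $\eta=(g,\beta,f_\tau,\bar D,w)$, let
$$\Psi(O;\eta,\theta)=\Gamma w\,\varepsilon\,(D-\bar D-Af_\tau)+B(f_\tau-\theta).$$

**Theorem 3 (Efficient influence function).** *Suppose all cell probabilities of $(T_a,C_a)$ given $V$ in the trial are bounded away from zero. In the observed-data model defined by Assumptions 1–5, the efficient influence function of $\theta$ is $\varphi=\Psi(O;\eta,\theta)/EB$.*

### 3.2 Von Mises expansion and second-order remainder

Below, $\hat\eta$ is uniformly bounded and $1-\hat g$ is bounded away from zero. The quantities $\hat G$ and $\hat D$ are computed from $\hat g$ and $\hat\beta$.

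**Theorem 4 (Remainder).** *For fixed $\hat\eta$,*
$$E\Psi(O;\hat\eta,\theta)=E\big[\Gamma(\hat w-w)(f_\tau-\hat f_\tau)\big]+\sum_{t<\tau}E\Big[\frac{\Gamma\hat w\,Y(t)}{\hat G(t+1)}\{\hat\beta(t)-\beta(t)\}\{g(t)-\hat g(t)\}\Big].$$

By Cauchy–Schwarz, the absolute value of this expression is at most a constant times
$$\mathrm{Rem}=\|\hat w-w\|\,\|\hat f_\tau-f_\tau\|+\sum_{t<\tau}\|\hat\beta(t)-\beta(t)\|\,\|\hat g(t)-g(t)\|,$$
where $\|\cdot\|$ is the $L^2(P)$ norm.

### 3.3 Estimation algorithm and asymptotic properties

We use cross-fitting (Chernozhukov et al., 2018) with a fixed number of folds of nearly equal size.

1. On each training set, regress $\varepsilon J_t$ and $\varepsilon R_t$ on $V$ in the trial. Obtain $\hat g$, $\hat\beta$ and $\hat f_\tau$ from (1), truncating where necessary.
2. Regress $\hat D$ on $V$ among trial controls, and obtain $\hat w$ by regressing $\Gamma$ on $V$.
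3. Let $\tilde\theta$ solve $\sum_i\Psi(O_i;\hat\eta_{-i},\tilde\theta)=0$, where $\hat\eta_{-i}$ is trained without the fold containing $i$.

Any other nuisance estimators may be used in steps 1 and 2.

**Theorem 5 (Double robustness and weak convergence).** *If $\mathrm{Rem}=o_P(1)$ on each fold, then $\tilde\theta\to\theta$ in probability. If $\mathrm{Rem}=o_P(n^{-1/2})$ and every component of $\hat\eta$ is consistent in $L^2(P)$, then $\sqrt n(\tilde\theta-\theta)\to N(0,\operatorname{Var}\varphi)$ in distribution.*

Even when the common causes of dropout and survival are measured, these conditions involve neither their dimension nor smoothness in them.

### 3.4 Optimal accuracy on an arbitrary time scale

In continuous time $f(t)\to0$ as $t\to0$, so the ratio $M/Y$ is singular at the origin. It is also singular where the survival curves cross. With the convention $1/0=\infty$, define
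$$\rho_n(v)=\inf\left\{r>0:\ \int_{(0,\tau)}\min\Big\{b(t),\frac1{n\,r\,f(t,v)^2}\Big\}\,H(dt\mid v)\le r\right\}\tag{5}$$
and
$$\omega_n(P)=n^{-1/2}+\sum_v|f(\tau,v)|\,\rho_n(v).$$

Our procedure uses $M/Y$ where the arms are well separated. Elsewhere it uses the ordinary censoring hazard, whose relative bias is of order $b(t)$.

In a stratum with $m\ge3$ trial participants, form three folds of size at least $\lfloor m/3\rfloor$, with sample averages $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

1. Set $\hat Y(t)=\mathbb P_1(\varepsilon J_t)$ and $\hat y(t)=\max(\kappa^2,\mathbb P_1J_t)$.
2. Set $\psi_r(t)=\min\{b(t),1/(mr\hat Y(t)^2)\}$. Let $\hat r$ be the least $r\ge m^{-1/2}$ with $\mathbb P_2\{R\psi_r(\check T)\}\le r$.
3. Set $\mathcal E=\{t:m\hat r\,b(t)\hat Y(t)^2\ge1\}$ and $\hat\Lambda(t)=\mathbb P_3\{\xi\,1(\check T\le t)\}$. Here $\xi=R\varepsilon/\hat Y(\check T)$ if $\check T\in\mathcal E$, and $\xi=R/\hat y(\check T)$ otherwise.
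4. Set $\tilde\Lambda(t)=\min\{1/\kappa,\max_{0\le u\le t}\hat\Lambda(u)\}$ and $\hat G=\max\{\kappa,\prod_{(0,\tau)}(1-d\tilde\Lambda)\}$.
5. Return $\hat f_v=\hat Y(\tau)/\hat G$ and $\hat\omega_v=m^{-1/2}+|\hat Y(\tau)|\,\hat r$.

Let $\hat q_v$ be the frequency of $v$ among those with $B=1$. Put $\hat\theta=\sum_v\hat q_v\hat f_v$ and $\hat\omega=\sum_v\hat\omega_v$. If some stratum has $m<\max(3,\kappa n/2)$, or if $\sum_iB_i<\kappa n/2$, put $\hat\theta=0$ and $\hat\omega=1$ instead.

**Theorem 6 (Optimal estimation and inference).** *There are positive constants $c_0,c_1,c_2$, depending only on $\kappa$, such that the following hold for all $n$ and all $\alpha\in(0,1/4]$.*

*(i) For every $P\in\mathcal M_b$,*
$$P\big(|\hat\theta-\theta|\le c_0\hat\omega/\alpha\big)\ge1-\alpha,\qquad E_P|\hat\theta-\theta|+E_P\hat\omega\le c_1\omega_n(P).$$

*(ii) Every interval with coverage at least $1-\alpha$ throughout $\mathcal M_b$ has expected length at least $c_2\omega_n(P)$ at every interior $P$.*

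*(iii) For every interior $P$ there is $P^*\in\mathcal M_b$, with $\omega_n(P^*)\le c_1\omega_n(P)$, such that every estimator has mean absolute error at least $c_2\omega_n(P)$ under $P$ or under $P^*$.*

The procedure needs only $b$, $\kappa$ and $\pi_A$. It adapts to the effect curve and the censoring distribution without a logarithmic loss, and it keeps its coverage when (2) fails.

## 4. Numerical Study

The results in this section are analytic calculations, not simulations.

### 4.1 A reversal of sign

Take $\tau=2$, no covariates, and $P(C_a=1)=P(C_a=2)=1/2$. Let the conditional survival probabilities at times 1 and 2 be as follows.

| | $C_a=1$ | $C_a=2$ |
|---|---|---|
| Control | 0.50, 0.10 | 0.90, 0.60 |
| Treated | 0.30, 0.12 | 0.70, 0.62 |

Treatment is harmful early, with $f(1)=-0.2$, and beneficial at the horizon, with $\theta=0.02$. The Kaplan–Meier difference converges to
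$$0.5\cdot\frac{0.62}{0.70}-0.7\cdot\frac{0.60}{0.90}\approx-0.024,$$
which has the wrong sign. Formula (3) uses $Y(1)=-0.2$, $M(\{1\})=-0.1$ and $Y(2)=0.01$, and returns $0.01/(1-0.5)=0.02$.

### 4.2 Rates

Take one stratum, $\tau=1$ and $b(t)=Lt$. Unless stated otherwise, $H$ has a density on $(0,1)$ bounded away from zero and infinity. Solving (5) gives these rates.

| Configuration | Order of $\omega_n$ |
|---|---|
| $f(1)=0$ | $n^{-1/2}$ |
| $\lvert f\rvert$ bounded below on the support of an arbitrary $H$ | $n^{-1/2}$ |
| $\lvert f(t)\rvert\asymp t$ | $n^{-2/5}$ |
| $\lvert f(t)\rvert\asymp t^p$, $p\ge1$ | $n^{-2/(2p+3)}$ |
| Crossing: $\lvert f(t)\rvert\asymp t\lvert t-t_0\rvert$, $0<t_0<1$ | $n^{-1/3}$ |
| $f=0$ on an interval and $f(1)\ne0$ | $1$ |
| $\lvert f(t)\rvert\asymp t$, dropout spread evenly over $1/K,\dots,(K-1)/K$ | $\min\{(K/n)^{1/2},n^{-2/5}\}$ |

For example, when $|f(t)|\asymp t^p$ the integral in (5) has order $(nr)^{-2/(2p+1)}$, and a crossing contributes $(nr)^{-1/2}$.

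A uniformly small effect does no harm. If $|f(t)|\asymp\lambda t$ with $0<\lambda\le1$, then $\omega_n\asymp n^{-1/2}+\lambda^{1/5}n^{-2/5}$.

## 5. Discussion

Knowledge of the effect modifiers has been used to improve the precision of transported survival effects. The results above show that it can also remove bias from informative dropout. The statistical cost depends on how far apart the survival curves are at the times when participants leave.

The assumptions are not nested with independent censoring, which allows treatment to affect dropout freely. Assumption 5 concerns survival after dropout and cannot be verified from the trial. Theorem 2 widens the model but still assumes homogeneity in $U$, and we give no optimality theory for that wider model. Theorem 6 is limited to finitely many strata, and its constants are conservative. Sharp constants, and optimal rates with continuous effect modifiers, remain open.

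# Supplementary Material

Throughout, $\lesssim$ hides constants depending only on $\kappa$. Conditioning on $V=v$ and $\Gamma=1$ is often suppressed. The lemmas are in Web Appendix C.

Let $\mu(dt)=E[R\,1(\check T\in dt)]$ be the observed dropout distribution. Positivity gives
$$\kappa H\le\mu\le H\le\Lambda\le H/\kappa\quad\text{on }(0,\tau).\tag{6}$$
The law of $(\check T,\Delta)$ in arm $a$ consists of an event part and a censoring part on $(0,\tau]$:
$$N_a(dt)=\int_{c\in[t,\tau]}F_a(dt\mid c)\,H(dc),\qquad M_a(dc)=\{1-F_a(c\mid c)\}\,H(dc).\tag{7}$$

## Web Appendix A: Identification (Section 2)

### A.1 Proof of Theorem 1

(i) By Assumptions 1 and 4,
$$E[J_t\mid A=a]=\int_{[t,\tau]}\{1-F_a(t\mid c)\}\,H(dc).$$
Subtract the two arms, here and in the second formula of (7), and apply Assumption 5. This gives (1). The sign is identified because $G\ge\kappa$.

(ii) By (1), $\{Y\ne0\}=\{f\ne0\}$, and $M(dt)/Y(t)=\Lambda(dt)$ on this set. The denominator of (3) therefore lies in $[G(\tau),1]$. Under the second alternative in (2) it equals $G(\tau)$, and under the first the numerator vanishes. In both cases the ratio is $f(\tau,V)$. Assumptions 2 and 3 now give (3).

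Condition (2) depends only on the law of $O$, because $f$ and $Y$ have the same zeros and, by (6), $H$ and $\mu$ have the same null sets in $(0,\tau)$. So (3) holds for every observationally equivalent law satisfying the assumptions.

(iii) In a stratum where (2) fails, apply Lemma 1 with $s=b\,1\{f=0\}$. Then $\sigma=0$ and $\rho>0$. The observed law is unchanged, while $f^*(\tau)=f(\tau)/(1+\zeta\rho)\ne f(\tau)$. The stratum has positive target probability, so $\theta$ changes. ∎

### A.2 Proof of Theorem 2

Since $C_a\ge1$, we have $j_1(1)=\nu(1)j_0(1)+\delta(1)$ and $\gamma(1)=1$. As $j_0(1)$ is not constant, this identifies $\nu(1)$ and $\delta(1)$.

For $t\ge2$ put $\bar G=P(C_0\ge t\mid W)$. Conditional independence and (4) give
$$i_1(t)=\gamma(t)\{\nu(t-1)i_0(t)+\delta(t-1)\bar G\},\qquad j_1(t)=\gamma(t)\{\nu(t)j_0(t)+\delta(t)\bar G\}.$$
Linear independence forces $\delta(t-1)\ne0$. Eliminating $\bar G$ gives
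$$j_1(t)=\lambda_1j_0(t)+\lambda_2i_1(t)+\lambda_3i_0(t),$$
where
$$\lambda_1=\gamma(t)\nu(t),\qquad\lambda_2=\frac{\delta(t)}{\delta(t-1)},\qquad\lambda_3=-\gamma(t)\nu(t-1)\lambda_2.$$
The rank condition identifies these coefficients, so $\delta(t)=\lambda_2\delta(t-1)$ is identified recursively.

If $\delta(\tau)\ne0$, then $\lambda_2\ne0$ at every step. Hence $\gamma(t)=-\lambda_3/\{\nu(t-1)\lambda_2\}$ and $\nu(t)=\lambda_1/\gamma(t)$ are identified as well. ∎

## Web Appendix B: Estimator properties (Section 3)

### B.1 Proof of Theorem 3

**The function $\varphi$ is a gradient.** By (1), $f_\tau=Y(\tau)/\prod_{t<\tau}\{1-g(t)\}$, where $g(t)=M(\{t\})/Y(t)$ and $|Y(t)|\ge\kappa^2$. Differentiate along a path with bounded score $h$. Since $Y(t)\{1-g(t)\}=f(t)G(t+1)$,
$$\dot f_\tau=\frac{\dot Y(\tau)}{G(\tau)}+\sum_{t<\tau}\beta(t)\frac{\dot M(\{t\})-g(t)\dot Y(t)}{G(t+1)}=E\big[\varepsilon\{D-E(D\mid A,V,\Gamma=1)\}h\mid V,\Gamma=1\big].$$
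Also $E[\varepsilon D\mid V,\Gamma=1]=f_\tau$ by (1), so $E(D\mid A,V,\Gamma=1)=\bar D+Af_\tau$. Differentiating $\theta=E[Bf_\tau]/EB$ and using $E[B\dot f_\tau]=E[\Gamma w\dot f_\tau]$ gives $\dot\theta=E[\varphi h]$.

**The function $\varphi$ is a score.** It is bounded and centered, and $E[\varphi\mid A,V,\Gamma=1]$ is free of $A$. Thus, for small $|\zeta|$, $(1+\zeta\varphi)\,dP$ is an observed law with the same $\pi_A$. We show that it belongs to the model.

Compute $Y^*$ and $M^*$ from this law, and solve (1) for $H^*$ and $f^*$. These differ from $H$ and $f$ by $O(\zeta)$, uniformly in $v$. Let $x_N(t)$, $x_M(c)$ and $x_H(c)$ be the changes in the masses of $N_0$, $M_0$ and $H$. Modify the probability table of $(T_0,C_0)$ as follows:

- for $c\le\tau$, add $x_M(c)$ to cell $(\infty,c)$;
- for $t\le\tau$, add $x_N(t)$ to cell $(t,\tau)$;
- for $c<\tau$, move the amount $x_H(c)-x_M(c)$ from cell $(c,\tau)$ to cell $(c,c)$.

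The new table has total mass one, censoring margin $H^*$ and the required observed control arm. Define $F_1^*=F_0^*-f^*$. For small $|\zeta|$, all cells in both arms stay bounded away from zero.

By (1), this law has between-arm differences $Y^*$ and $M^*$. The means of the $J_t$ and $R_t$ determine the observed law in an arm, so the treated arm is also as required. Giving the target the trial's law of $T_a$ given $V$ ensures Assumption 3.

Thus $\varphi$ is a gradient lying in the tangent space, which makes it the efficient influence function. ∎

### B.2 Proof of Theorem 4

Telescoping gives
$$\frac{G(\tau)}{\hat G(\tau)}=1-\sum_{t<\tau}\frac{G(t)\{g(t)-\hat g(t)\}}{\hat G(t+1)}.$$
We have $f_\tau G(t)=\beta(t)Y(t)$ and $E[\varepsilon\{R_t-\hat g(t)J_t\}\mid V,\Gamma=1]=Y(t)\{g(t)-\hat g(t)\}$. Therefore
$$E[\varepsilon\hat D\mid V,\Gamma=1]=f_\tau+\sum_{t<\tau}\frac{Y(t)}{\hat G(t+1)}\{\hat\beta(t)-\beta(t)\}\{g(t)-\hat g(t)\}.$$
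Given $V$ in the trial, $\varepsilon$ has mean zero and $\varepsilon A$ has mean one. Finally, $E[B(\hat f_\tau-\theta)]=E[\Gamma w(\hat f_\tau-f_\tau)]$. Adding the terms proves the identity. ∎

### B.3 Proof of Theorem 5

Write $\Psi_0=\Psi(\cdot;\eta,\theta)$, and let $\hat\Psi_l$ be its version with nuisances trained outside fold $l$. Let $\mathbb P_{n,l}$ be the average over that fold, which has size $n_l$. Then
$$(\mathbb P_nB)(\tilde\theta-\theta)=\mathbb P_n\Psi_0+\sum_l\frac{n_l}{n}\big\{(\mathbb P_{n,l}-P)(\hat\Psi_l-\Psi_0)+P\hat\Psi_l\big\}.$$
By Chebyshev's inequality given the training data, the first term in braces is $O_P(n^{-1/2}\|\hat\Psi_l-\Psi_0\|)$. This norm is bounded. It tends to zero in probability when $\hat\eta$ is consistent, since $\Psi$ is Lipschitz in $\eta$ on the permitted range.

The second term in braces is $O_P(\mathrm{Rem})$ by Theorem 4. The central limit theorem and Slutsky's lemma give both claims. ∎

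### B.4 Proof of Theorem 6(i)

First fix a stratum with $m\ge3$ trial participants. Each fold has size at least $m/5$. Put $y(t)=EJ_t\ge\kappa^2$ and
$$e=\sup_t|\hat Y-Y|+\sup_t|\hat y-y|,\qquad\Phi(r)=\int\psi_r\,d\mu,\qquad Z=\sup_{t<\tau}|\hat\Lambda(t)-\Lambda((0,t])|.$$
Lemma 2 gives $E(\sqrt m\,e)^4\lesssim1$. Let $E_1$ and $E_{12}$ denote expectations given the first fold and the first two folds.

**Step 1: the error of $\hat\Lambda$.** On $\mathcal E$ we have $\psi_{\hat r}=1/(m\hat r\hat Y^2)$, and off $\mathcal E$ we have $\psi_{\hat r}=b$. Hence
$$\int_{\mathcal E}\hat Y^{-2}\,d\mu\le m\hat r\,\Phi(\hat r),\qquad\int_{\mathcal E^c}b\,d\mu\le\Phi(\hat r).\tag{8}$$
The conditional mean of $d\hat\Lambda$ is $(Y/\hat Y)\,d\Lambda$ on $\mathcal E$ and $d\mu/\hat y$ on $\mathcal E^c$.

On $\mathcal E$, the total bias is at most $e\int_{\mathcal E}|\hat Y|^{-1}d\Lambda\lesssim e\{m\hat r\Phi(\hat r)\}^{1/2}$, by (6), (8) and Cauchy–Schwarz.

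For $\mathcal E^c$, note that $d\mu/dH$ and $y/G$ both lie in $[1-b,1]$. Thus $|d\mu/y-d\Lambda|\le\kappa^{-1}b\,d\Lambda$. Since $|1/\hat y-1/y|\le e/\kappa^4$, the total bias on $\mathcal E^c$ is $\lesssim\Phi(\hat r)+e$.

By (8), $E_{12}\xi^2\lesssim m\hat r\Phi(\hat r)+1$. Lemma 2 bounds the expected supremum of the centered process by a constant times $\{\hat r\Phi(\hat r)+1/m\}^{1/2}$. Since $\hat r\ge m^{-1/2}$, these bounds combine to give
$$E_{12}Z\lesssim(1+\sqrt m\,e)\{\hat r+\Phi(\hat r)\}.\tag{9}$$

**Step 2: $\hat r$ is large enough.** Let $\hat\Phi(r)=\mathbb P_2\{R\psi_r(\check T)\}$. Both $\Phi$ and $\hat\Phi$ are continuous, nonincreasing and at most one, so $\hat r\le1$. Also $r\Phi(r)$ is nondecreasing.

Let $r_*$ be the least $r\ge m^{-1/2}$ with $\Phi(r)\le r$. If $r_*=m^{-1/2}$, then $\Phi(\hat r)\le\hat r$.

Otherwise $\Phi(r_*)=r_*$. Given the first fold, $\hat\Phi(r_*)$ then has mean $r_*$ and variance at most $5r_*/m$. So $\hat\Phi(r_*)\ge r_*/2$ outside an event of conditional probability at most $20/(mr_*)\le20m^{-1/2}$. Outside that event, monotonicity of $\hat\Phi$ gives $\hat r\ge r_*/2$, and
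$$\Phi(\hat r)\le\Phi(r_*/2)\le2r_*\le4\hat r.$$
On the exceptional event use $\Phi\le1$ and $\hat r\ge m^{-1/2}$. In all cases,
$$E_1\{\Phi(\hat r)/\hat r\}\le24,\qquad E_1\Phi(\hat r)\le24\,E_1\hat r.\tag{10}$$

**Step 3: $\hat r$ is small enough.** Put $r_1=\max(\rho_m,m^{-1/2})\le1$. Monotonicity gives $\hat r\le\max\{r_1,\hat\Phi(r_1)\}$. By Lemma 3, $|Y|\ge\kappa|f|$ and (5),
$$E_1\hat r\le r_1+\Phi(r_1)\lesssim(1+me^2)\,r_1.\tag{11}$$
Combining (9)–(11) with the moment bound on $e$ yields
$$E(Z/\hat r)\lesssim1,\qquad EZ+E\hat r\lesssim r_1.\tag{12}$$

**Step 4: the stratum effect.** The function $t\mapsto\Lambda((0,t])$ is nondecreasing and at most $1/\kappa$. Passing from $\hat\Lambda$ to $\tilde\Lambda$ therefore does not increase the uniform error. Lemma 4 gives $|\hat G-G(\tau)|\lesssim Z$. Both denominators are at least $\kappa$, so
$$|\hat f_v-f(\tau)|\lesssim e+\min\{|Y(\tau)|,|\hat Y(\tau)|\}\,Z.$$
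Using (12), $\hat r\le1$ and $|\hat Y(\tau)|\le|f(\tau)|+e$, we obtain
$$E\frac{|\hat f_v-f(\tau)|}{\hat\omega_v}\lesssim1,\qquad E|\hat f_v-f(\tau)|+E\hat\omega_v\lesssim m^{-1/2}+|f(\tau)|\rho_m.\tag{13}$$

**Step 5: combining strata.** There are at most $1/\kappa$ strata. By Chebyshev's inequality, the default values $\hat\theta=0$ and $\hat\omega=1$ are used with probability $\lesssim1/n$. In that case $|\hat\theta-\theta|\le\hat\omega=1$.

Otherwise $m\ge\kappa n/2$ in each stratum and $\hat\omega\ge n^{-1/2}$. From (5), $\rho_m\le(n/m)\rho_n\lesssim\rho_n$. With $q_v=P(V=v\mid B=1)$,
$$|\hat\theta-\theta|\le\sum_v|\hat f_v-f(\tau,v)|+\sum_v|\hat q_v-q_v|.$$
On this event the last sum has expectation $\lesssim n^{-1/2}$. Apply (13) conditionally on all the $(\Gamma_i,V_i)$. This gives the stated risk bound and $E(|\hat\theta-\theta|/\hat\omega)\le c_0$. Coverage follows from Markov's inequality. ∎

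### B.5 Proof of Theorem 6(ii) and (iii)

Choose the stratum maximizing $|f(\tau,v)|\rho_n(v)$. We perturb only this stratum, using a small constant $\zeta=\zeta(\kappa)$.

**Case 1: $|f(\tau)|\rho_n\ge4n^{-1/2}$.** Take $s=\min\{b,1/(n\rho_nf^2)\}$. The integral in (5) is continuous in $r>0$, so
$$\int s\,dH=\rho_n,\qquad\int s^2f^2\,dH\le\frac1{n\rho_n}\int s\,dH=\frac1n.$$
Lemma 1 gives a law $P^*$ with $\chi^2\le10\zeta^2/(\kappa n)$ and
$$|f^*(\tau)-f(\tau)|\ge\zeta\{|f(\tau)|\rho_n/2-n^{-1/2}\}\ge\zeta|f(\tau)|\rho_n/4.$$

**Case 2: $|f(\tau)|\rho_n<4n^{-1/2}$.** Here $\omega_n(P)\lesssim n^{-1/2}$. Set $F_1^*=F_1+\zeta n^{-1/2}b$, keep $F_0$ and $H$, and adjust the unobserved target outcomes to satisfy Assumption 3. Since $P$ is interior, $P^*\in\mathcal M_b$. By (7), the observed likelihood ratio is within $\zeta/(\kappa\sqrt n)$ of one. Also $|f^*(\tau)-f(\tau)|\ge\zeta\kappa n^{-1/2}$.

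In either case $|\theta^*-\theta|\gtrsim\omega_n(P)$, and we can choose $\zeta$ so that $\chi^2\le1/(5n)$. The total variation distance between the laws of the full samples is then at most $\frac12(\exp(1/5)-1)^{1/2}<1/4$.

An interval valid at both laws contains $\theta$ and $\theta^*$ with $P$-probability at least $1-2\alpha-1/4\ge1/4$. This proves (ii).

For (iii), the two mean absolute errors of any estimator sum to at least $\frac34|\theta^*-\theta|$. It remains to bound $\omega_n(P^*)$. In both constructions $H^*\le2H$ and $\sup|kf^*-f|\le2n^{-1/2}$, for a function $k$ with values in $[1,2]$. In Case 1 this is the function in Lemma 1, and in Case 2 it is $1$.

By Lemma 3, the integral in (5) for $P^*$ at $r=\max(\rho_n,n^{-1/2})$ is $\lesssim r$. By monotonicity, $\rho_n^*\lesssim\rho_n+n^{-1/2}$. Together with $|f^*(\tau)|\le|f(\tau)|+2n^{-1/2}$, this gives $\omega_n(P^*)\lesssim\omega_n(P)$. ∎

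## Web Appendix C: Additional results

**Lemma 1 (Changing the censoring distribution).** *Let $P$ be interior in $\mathcal M_b$ and fix a stratum. Let $s$ be measurable with $0\le s\le b$ on $(0,\tau)$, and set $s(\tau)=0$. Put $\rho=\int s\,dH$ and $\sigma^2=\int s^2f^2\,dH$. There is $\zeta_0(\kappa)\in(0,1/2]$ such that, for $0<\zeta\le\zeta_0$, some $P^*\in\mathcal M_b$ differing from $P$ only in this stratum satisfies*
$$\chi^2\le\frac{10\zeta^2\sigma^2}{\kappa},\qquad\Big|f^*(\tau)-\frac{f(\tau)}{1+\zeta\rho}\Big|\le\zeta\sigma.$$
*Here $\chi^2$ is the divergence of the law of $O$ under $P^*$ from its law under $P$.*

*Proof.* **Construction.** Put
$$k(t)=1+\zeta\int_{(0,t)}s\,dH,\qquad x(t)=k(t)-1-\zeta s(t)G(t+),\qquad dH^*=(1+x)\,dH,$$
where $G(t+)=H((t,\tau])$. Since $b$ is nondecreasing, $|x|\le\zeta b$. By Fubini's theorem, $H^*([t,\tau])=k(t)G(t)$. Hence $H^*$ is a probability measure, with $G^*=kG\ge\kappa$.

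Let $z=x/b$, with $z=0$ where $b=0$. Then $|z|\le\zeta$. For $t\in(0,\tau]$ define
$$\begin{aligned}\{1+x(c)\}F_0^*(dt\mid c)&=F_0(dt\mid c)+z(c)\,db(t),\qquad c<\tau,\\ \{1+x(\tau)\}F_0^*(dt\mid\tau)&=F_0(dt\mid\tau)-\frac{db(t)}{G(\tau)}\int_{[t,\tau)}z\,dH,\end{aligned}$$
and
$$f^*(t)=\int_{(0,t]}\frac{df(u)}{k(u)},\qquad F_1^*=F_0^*-f^*.$$
Place the remaining event-time mass at infinity.

Because $|df|\le db$, the densities of $F_a^*$ and $F_a$ with respect to $db$ differ by $\lesssim\zeta$. For small $\zeta_0$ the new densities lie in $[0,1]$. Thus each $F_a^*$ is nondecreasing and at most $b$. Give the target stratum the trial's new law of $T_a$. Then $P^*\in\mathcal M_b$.

**The observed law.** Substitute into (7). The two corrections to $N_0$ cancel, so $N_0^*=N_0$. For $c<\tau$,
$$M_0^*(dc)=\{1+x(c)-F_0(c\mid c)-z(c)b(c)\}\,H(dc)=M_0(dc).$$
Equality at $\tau$ follows from total mass one. Moreover,
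$$dN_1^*=dN_0-G^*\,df^*=dN_0-G\,df=dN_1.$$
So only $M_1$ changes, by $\{(1+x)f^*-f\}\,dH$.

For $u\le t$,
$$\frac1{k(u)}-\frac1{k(t)}=\int_{[u,t)}\frac{\zeta s(c)}{k(c)k(c+)}\,H(dc).$$
Integrating against $df(u)$ and using $f(0)=0$ gives
$$f^*(t)=\frac{f(t)}{k(t)}+\ell(t),\qquad\ell(t)=\int_{(0,t)}\frac{\zeta s(c)f(c)}{k(c)k(c+)}\,H(dc),\qquad|\ell|\le\zeta\sigma.$$
Since $k(\tau)=1+\zeta\rho$, this proves the second claim. It also gives
$$|(1+x)f^*-f|=|(1+x)\ell-\zeta sG(\cdot+)f/k|\le2\zeta\sigma+\zeta s|f|.$$
As $M_1\ge\kappa H$, we conclude that $\chi^2\le\kappa^{-1}\int(2\zeta\sigma+\zeta s|f|)^2\,dH\le10\zeta^2\sigma^2/\kappa$. ∎

**Lemma 2 (Maximal inequality).** *Let $\mathbb P_m$ be the empirical measure of $m$ independent observations, and let the events $\mathcal A_t$ be nested. For $p\in\{2,4\}$,*
$$E\sup_t|(\mathbb P_m-P)(\xi1_{\mathcal A_t})|^p\lesssim m^{-p/2}E|\xi|^p.$$

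*Proof.* Symmetrize with independent signs. Given the data, nesting allows the observations to be ordered so that each sum is a partial sum of the signed $\xi_i$. The inequalities of Doob and Khintchine bound the $p$th moment of the largest absolute partial sum by a constant times $(\sum_i\xi_i^2)^{p/2}$. Jensen's inequality finishes the proof. ∎

**Lemma 3 (Stability).** *If $|x-y|\le e$, $0<r\le1$ and $0\le b\le1$, then*
$$\min\{b,1/(mrx^2)\}\le4(1+me^2)\min\{b,1/(mry^2)\}.$$

*Proof.* If $|y|\ge2e$, then $x^2\ge y^2/4$. Otherwise $mry^2\le4me^2$, so the minimum on the right is at least $b/\max(1,4me^2)$. ∎

**Lemma 4 (Continuity of the product integral; Gill and Johansen, 1990).** *If $\Lambda_1$ and $\Lambda_2$ are nonnegative measures on $(0,\tau)$ of mass at most $1/\kappa$, then*
$$\Big|\prod(1-d\Lambda_1)-\prod(1-d\Lambda_2)\Big|\lesssim\sup_{t<\tau}|(\Lambda_1-\Lambda_2)((0,t])|.$$

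*Proof.* By Duhamel's equation, the difference equals
$$\int\prod_{(0,t)}(1-d\Lambda_1)\prod_{(t,\tau)}(1-d\Lambda_2)\,(\Lambda_2-\Lambda_1)(dt).$$
The integrand has supremum and total variation bounded in terms of $\kappa$. Integration by parts gives the claim. ∎
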